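# Distillation size of ridge regression on deep network features

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation seeks the smallest synthetic training set that produces the same model as a given one. For ridge regression with $k$ outputs on $p$ features, $k$ points suffice if the feature map is surjective. For the features of a deep nonlinear network, the known bounds ranged from $k$ to $p$. We consider an arbitrary encoder, whose image has dimension $r$, followed by a generic layer with a non-polynomial real analytic activation. Almost every model then needs at least $kp/(k+r)$ points. We prove that, for even $k$, every model is reproduced exactly by $k\lceil p/r\rceil+1$ points. We also prove that $(1+o(1))kp/(k+r)$ points suffice, uniformly in $k$, when $r\to\infty$ and $p/r^2\to\infty$. For the dimensions of CIFAR-10 and $10^5$ features, the answer lies between $325$ and $331$. The proofs adapt the generic rank method from the study of memory capacity, with data points in the role of neurons. That method loses a factor of two, which we remove by extending its rank statement from linear spaces to algebraic cones and letting the synthetic points collide.

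## 1 Introduction

A training set can often be replaced by a much smaller set of synthetic examples (Wang et al., 2018). Several successful methods for finding these examples take the learner to be ridge regression on neural features (Nguyen et al., 2021; Loo et al., 2022; Zhou et al., 2022). In practice the number of examples is fixed by hand. We would like to know how small it can be if the model is to be recovered exactly.

Let $\mathcal X\subset\mathbb R^d$ be the input space and let $g:\mathcal X\to\mathbb R^q$ be an encoder, which stands for all layers but the last. The feature map is
$$\phi(x)=\psi(Wg(x)+b)\in\mathbb R^p,$$
where $\psi$ acts on each coordinate. We write $\Theta=(\theta_1,\ldots,\theta_p)$ for the rows of $[W\ b]$. Given inputs with features $\Phi=[\phi(x_1)|\cdots|\phi(x_m)]$ and labels $Y\in\mathbb R^{m\times k}$, the learner returns
$$V=\arg\min_{V'\in\mathbb R^{p\times k}}\|\Phi^TV'-Y\|_F^2+\rho\|V'\|_F^2 .$$
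Here $\rho\ge0$ is fixed, and for $\rho=0$ we take the minimizer of least norm. Let $m(V)$ be the least size of a training set that returns $V$, with inputs and labels both free. The *distillation size* $m^*$ is the maximum of $m(V)$ over all $V$ that some training set returns. Chen et al. (2024) studied this quantity and left its value open for deep nonlinear networks.

Except in Section 5.3, we make two assumptions.

1. The activation $\psi:\mathbb R\to\mathbb R$ is real analytic and not a polynomial. Examples are tanh, GELU, SiLU, and the cosine of random Fourier features.
2. The image $g(\mathcal X)$ is a countable union of real analytic submanifolds, the largest of which has dimension $r\ge1$.

The second assumption holds for every nonconstant network on $\mathbb R^d$ or on a box that is built from analytic and continuous piecewise linear operations, whatever its depth and weights. Indeed, the image of a compact box is subanalytic and so can be stratified (Bierstone and Milman, 1988). For such a network, $r=d$ as soon as $g$ is an analytic immersion near one point. A property holds for *generic* $\Theta$ if it fails only within the zero set of a nonzero real analytic function. It then holds with probability one for Gaussian weights.

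Our argument has three steps. We (1) show that generic neurons are in general position with respect to any algebraic cone of derivative functionals, (2) approximate suitable families of these functionals with few points, and (3) pass from approximation to exact equality with the Brouwer degree.

### 1.1 Results

Fix the encoder and let $\Theta$ be generic. We prove the following.

- **Theorem 5.2:** If $k$ is even, then $m^*\le k\lceil p/r\rceil+1$. If $k$ is odd, the same holds with $k+1$ in place of $k$.
- **Theorem 5.3:** If $p\ge r^2$, then, for all $k$ and an absolute constant $C$,
$$m^*\le\Big(1+\frac{C}{r^{1/4}}+\frac{Cr}{\sqrt p}\Big)\frac{kp}{k+r}.$$
- **Theorem 5.4:** Almost every $V$ has $m(V)\ge kp/(k+r)$.

Thus, if $k$ is even and $kp\le r^2$, then $m^*$ is within $k+1$ of $kp/r$, which is about one example per class. For wide feature maps in high dimension, $m^*$ is asymptotic to $kp/(k+r)$ for any number of outputs. Theorem 5.5 gives a companion result for leaky ReLU networks.

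The main technical results are Theorems 3.2, 3.4, 4.2, and 4.3. They fit together as follows.
$$\begin{array}{ccccc}
\text{Thm 3.2 (cones)}&\to&\text{Thms 3.4, 4.2 (complex curves)}&\to&\text{Thm 5.2}\\
\text{Thm 3.2 (linear spaces)}&\to&\text{Thm 4.3 (cubic forms)}&\to&\text{Thm 5.3}
\end{array}$$

### 1.2 Related work

The closest work is Chen et al. (2024). They showed that $k$ points are necessary and sufficient for linear ridge regression and for surjective feature maps. For deep network features, they showed that $k$ points do not suffice in general, while $k+1$ can suffice if the network is linear. Maalouf et al. (2023) obtained distilled sets of size linear in $p$ for random Fourier features. We know of no earlier upper bound of smaller order than $p$ for deep nonlinear features. The number $m(V)$ is also a teaching dimension in the sense of Liu and Zhu (2016). Kinoshita et al. (2026) study a different question, namely gradient-based distillation for tasks with low-dimensional structure.

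Our starting point is the memory capacity argument of Madden and Thrampoulidis (2024). They use Taylor expansion to show that analytic functions of $AB^T$, and their Khatri-Rao products, have generically full rank. They then turn a full rank Jacobian into surjectivity by doubling the network, a step that goes back to Bubeck et al. (2020) and Zhang et al. (2021). Blekherman and Teitler (2015) use the same doubling for tensor rank. When $g$ is the identity, exchanging data and neurons in that argument gives about $2kp/d$ points. We allow any encoder and avoid the doubling.

Several of our tools are borrowed. Lowering a dimension with one generic analytic equation at a time appears in Sontag (2002) and Amir et al. (2023). Extracting Taylor coefficients with roots of unity is due to Lyness and Moler (1967). The cost defined in Section 4.1 is a version of border rank (Bini et al., 1979), and the cancellation in Section 4.3 is modeled on trilinear aggregation (Pan, 1980). The grouping in Section 5.3 follows Baum (1988).

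### 1.3 Organization

Section 2 collects background. Section 3 proves the general position results, and Section 4 constructs the approximations. Section 5 derives the bounds on the distillation size, and Section 6 states what remains open.

## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$, denote the standard basis vectors by $e_i$, and use $[\tau^t]$ for the coefficient of $\tau^t$ in a power series.

### 2.1 Ridge regression and point functionals

**Lemma 2.1.** *Given inputs with feature matrix $\Phi$, some choice of labels returns $V$ if and only if $V=\Phi A$ for some $A\in\mathbb R^{m\times k}$.*

*Proof.* The learner returns $\Phi(\Phi^T\Phi+\rho I)^{+}Y$, which has the stated form. Conversely, the labels $Y=(\Phi^T\Phi+\rho I)A$ return $\Phi A$. ∎

An $r$-dimensional submanifold is locally a graph over $r$ coordinates. Hence there are an open neighborhood $\Omega$ of $0\in\mathbb R^r$, an analytic map $\zeta:\Omega\to g(\mathcal X)$, and an affine map $P$ with $P(\zeta(x))=x$. For $\theta=(w,\beta)\in\mathbb R^{q+1}$, define
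$$f_\theta(x)=\psi(w\cdot\zeta(x)+\beta),\qquad f=(f_{\theta_1},\ldots,f_{\theta_p}):\Omega\to\mathbb R^p .$$
Each $f(x)$ is the feature vector of some input. So, by Lemma 2.1, we have $m(V)\le m$ for every $V$ in
$$\Sigma_m=\Big\{\sum_{i=1}^m f(x_i)a_i^T\ \Big|\ x_i\in\Omega,\ a_i\in\mathbb R^k\Big\}.$$
This set is closed under scalar multiplication.

A *point functional* is a finite complex linear combination of the maps $h\mapsto\partial^\alpha h(\xi)$, where $\xi\in\Omega$ and $\alpha$ is a multi-index. By Hermite interpolation, these maps are linearly independent on polynomials. We apply a point functional $\lambda$ to $f$ coordinate by coordinate and write $K_\Theta=\{\lambda\mid\lambda(f)=0\}$.

### 2.2 Algebraic cones

A *cone* is a nonempty Zariski closed subset of a finite dimensional complex vector space $\mathcal D$ that is closed under scalar multiplication. Dimensions of algebraic sets are complex dimensions. We use four standard facts of dimension theory (see Harris, 1992).

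- **(A1)** If $X$ is a cone and $A:\mathcal D\to\mathbb C^p$ is linear, then $\dim(X\cap\ker A)\ge\dim X-p$.
- **(A2)** For each cone $X$ and $c\ge0$, the linear maps $A$ with $\dim(X\cap\ker A)>c$ form a Zariski closed set.
- **(A3)** Suppose a polynomial map $\mathbb C^N\to\mathcal D$ has injective derivative somewhere. Then the closure $X$ of its image is irreducible of dimension $N$, and the points of $X$ with empty or infinite preimage lie in a proper closed subset of $X$. Also, a polynomial map with finite fibers does not lower dimension.
- **(A4)** If an algebraic subset of $\mathbb C^N$ has dimension at most $N-p$ at $u_0$, then $u_0$ is isolated in its intersection with some affine $p$-plane through $u_0$.

### 2.3 Brouwer degree

Let $B$ be the closure of a bounded open subset of $\mathbb R^n$. We say that a continuous map $G:B\to\mathbb R^n$ *surrounds zero* if it does not vanish on $\partial B$ and has nonzero Brouwer degree at $0$. In that case, every continuous $G'$ with
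$$\max_B\|G'-G\|<\min_{\partial B}\|G\|$$
has a zero. A Cartesian product of maps that surround zero also surrounds zero (Deimling, 1985, Ch. 1).

We need two examples. An invertible linear map surrounds zero on the unit ball. A holomorphic map $\mathbb C^p\to\mathbb C^p$ surrounds zero on a small ball about an isolated zero, because its degree there is positive (Milnor, 1968, App. B).

## 3 Results involving generic neurons

### 3.1 Proof sketch

Since $\Sigma_m$ is closed under scaling, it contains every model once it contains a neighborhood of zero. A full rank Jacobian only provides a neighborhood of some $V_0$, and subtracting $V_0$ takes $m$ further points. To save them, we look for a family of $m$-point sums that already surrounds zero.

We find such families in the limit where the points collide and their sums become derivatives of $f$. With two outputs, we read the two columns of $V$ as one complex vector, and the required zero exists by (A1). With many features, we arrange for $V_0$ to be a third derivative that can be cancelled with very few points.

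### 3.2 Linear spaces and cones

**Lemma 3.1.** *If $\lambda$ is a nonzero point functional, then the analytic function $\theta\mapsto\lambda(f_\theta)$ is not identically zero.*

*Proof.* Suppose it is. Since $P\circ\zeta$ is the identity, the family $f_\theta$ contains $x\mapsto\psi(\tau u\cdot x+\beta)$ for all $u\in\mathbb R^r$ and $\tau,\beta\in\mathbb R$. Differentiating $n$ times at $\tau=0$ gives
$$\psi^{(n)}(\beta)\,\lambda\big((u\cdot x)^n\big)=0 .$$
No derivative of $\psi$ vanishes identically, so $\lambda$ annihilates every power of a linear form. These powers span the polynomials, so $\lambda=0$. ∎

**Theorem 3.2.** *Let $X$ be a cone in a finite dimensional space $\mathcal D$ of point functionals. For generic $\Theta$,*
$$\dim(X\cap K_\Theta)=\max\{\dim X-p,\,0\}.$$
*In particular, if $\lambda_1,\ldots,\lambda_p$ are linearly independent point functionals with real coefficients, then $\lambda_1(f),\ldots,\lambda_p(f)$ is a basis of $\mathbb R^p$ for generic $\Theta$.*

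*Proof.* The lower bound is (A1). For the upper bound, we first construct one good $\Theta$. Let $X_0=X$. Given $X_{j-1}$, pick a nonzero functional in each of its irreducible components of positive dimension. By Lemma 3.1, there is a $\theta_j$ such that none of these finitely many functionals vanishes on $f_{\theta_j}$. Set
$$X_j=\{\lambda\in X_{j-1}\mid\lambda(f_{\theta_j})=0\}.$$
The dimension drops at each step until it reaches zero, so this $\Theta$ satisfies the bound.

Let $A_\Theta:\mathcal D\to\mathbb C^p$ be the map $\lambda\mapsto\lambda(f)$. By (A2), some polynomial $Q$ vanishes on every linear map that violates the bound, but not on the map just constructed. Then $|Q(A_\Theta)|^2$ is a nonzero real analytic function of $\Theta$ whose zero set contains all exceptions.

For the last statement, take $X$ to be the complex span of $\lambda_1,\ldots,\lambda_p$. ∎

When $g$ is the identity and $\mathcal D$ consists of values or of first derivatives, $A_\Theta$ is an entrywise function of a matrix product or a Khatri-Rao product, as in Madden and Thrampoulidis (2024). As a warm-up, we record what their argument gives here.

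**Proposition 3.3.** *Let $n=\lceil p/(k+r)\rceil$. For generic $\Theta$, the set $\Sigma_{kn}$ has nonempty interior and $\Sigma_{2kn}=\mathbb R^{p\times k}$.*

*Proof.* Fix $kn$ distinct points and, for each $j\in[k]$, give $n$ of them the coefficient vector $e_j$. Consider moving these $n$ points, or changing the $j$th coefficient of any point. This affects only column $j$, and its derivative is given by $nr+kn\ge p$ independent functionals. By Theorem 3.2, the Jacobian is surjective. So $\Sigma_{kn}$ has an interior point $V_0$, and $\Sigma_{2kn}\supset\Sigma_{kn}-V_0$ contains a neighborhood of zero. ∎

### 3.3 Derivatives along complex curves

Let $t=\lceil p/r\rceil$ and $N=tr+1$, so that $N>p$. For $u=(c,v_1,\ldots,v_t)\in\mathbb C\times(\mathbb C^r)^t=\mathbb C^N$, define a curve and a point functional by
$$\gamma_u(\tau)=\sum_{j=1}^tv_j\tau^j,\qquad \lambda_u(h)=c\,h(0)+[\tau^t]\,h(\gamma_u(\tau)),$$
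where $h$ is replaced by its Taylor series at $0$. Let $F(u)=\lambda_u(f)$. This is a polynomial map $\mathbb C^N\to\mathbb C^p$.

**Theorem 3.4.** *For generic $\Theta$, there is a closed ball $B$ in a complex affine $p$-plane of $\mathbb C^N$ on which $F$ surrounds zero.*

*Proof.* Let $\Lambda(u)=\lambda_u$. This is a polynomial map into the functionals of order at most $t$ at $0$. Let $X$ be the closure of its image. For $\kappa\in\mathbb C$,
$$\Lambda(\kappa^tc,\kappa v_1,\kappa^2v_2,\ldots,\kappa^tv_t)=\kappa^t\Lambda(u),\tag{1}$$
so $X$ is a cone.

Differentiate $\Lambda$ at the point where $v_1=e_1$ and all other entries are zero. The partial derivative with respect to $c$ is $h\mapsto h(0)$. The partial derivative with respect to the $i$th entry of $v_j$ is
$$h\mapsto\frac{\partial_1^{t-j}\partial_ih(0)}{(t-j)!}.$$
These $N$ functionals have distinct multi-indices, so they are independent. By (A3), $X$ is irreducible of dimension $N$.

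Let $X'$ be the closure of the set consisting of $0$ and the points of $X$ whose preimage is empty or infinite. It is a cone by (1), and it has dimension at most $N-1$ by (A3). Applying Theorem 3.2 to both cones gives, for generic $\Theta$,
$$\dim(X\cap K_\Theta)=N-p,\qquad\dim(X'\cap K_\Theta)\le N-p-1 .$$
So $K_\Theta$ contains a point of $X\setminus X'$. This point is $\Lambda(u_0)$ for some $u_0$, and $F(u_0)=0$.

On the Zariski open set $\Lambda^{-1}(X\setminus X')$, the map $\Lambda$ has finite fibers and sends $F^{-1}(0)$ into $X\cap K_\Theta$. Hence $F^{-1}(0)$ has dimension at most $N-p$ at $u_0$. By (A4), $u_0$ is an isolated zero of $F$ on some affine $p$-plane. Take $B$ to be a small ball about $u_0$ in this plane. ∎

## 4 Results involving colliding points

### 4.1 Cost of a family of models

Let $B$ be compact. A map $G:B\to\mathbb R^{p\times k}$ has *cost at most $m$* if it is a uniform limit of continuous maps $B\to\Sigma_m$. A bound on the cost is preserved under scaling, restriction, and uniform limits. The cost of a sum is at most the sum of the costs.

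We identify $v\in\mathbb R^r$ with the operator $v\cdot\nabla$. A product of vectors is then a differential operator with constant coefficients.

**Lemma 4.1.** *Fix $\xi\in\Omega$. Let the scalar $c$ and the vectors $v_1,\ldots,v_n$ depend continuously on a point of $B$. The map that has $c\,(v_1\cdots v_nf)(\xi)$ in one column and zero in the others has cost at most $2^n$.*

*Proof.* The column is the uniform limit, as $\epsilon\to0$, of
$$c\,\epsilon^{-n}\sum_{J\subset[n]}(-1)^{n-|J|}f\Big(\xi+\epsilon\sum_{j\in J}v_j\Big).\qquad∎$$

### 4.2 Pairs of outputs

The curves of Section 3.3 are complex, while the inputs must be real. The next theorem replaces each curve by $2t+1$ real points.

**Theorem 4.2.** *Let $k$ be even and let $B\subset\mathbb C^N$ be compact. The map on $B^{k/2}$ given by*
$$G(u_1,\ldots,u_{k/2})=\big[\operatorname{Re}F(u_1)\,\big|\operatorname{Im}F(u_1)\,\big|\cdots\big|\operatorname{Re}F(u_{k/2})\,\big|\operatorname{Im}F(u_{k/2})\big]$$
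*has cost at most $kt+1$.*

*Proof.* Let $\omega$ be a primitive $(2t+1)$th root of unity. For $u\in B$ and small $\epsilon>0$, define the real points
$$x_j=\xi+2\operatorname{Re}\gamma_u(\epsilon\omega^j),\quad j=0,\ldots,2t,\qquad\text{where }\xi=-2\operatorname{Re}\gamma_u(\epsilon).$$
They lie in $\Omega$, and $x_0=0$ for every $u$.

Let $\bar\gamma_u$ be the polynomial with conjugated coefficients. Since $f$ extends holomorphically near $0$, we can expand
$$f\big(\xi+\gamma_u(\tau)+\bar\gamma_u(\tau')\big)=\sum_{\mu,\nu\ge0}H_{\mu\nu}(\xi,u)\,\tau^\mu\tau'^\nu .$$
By Cauchy's estimates, $\|H_{\mu\nu}\|\le C_0^{1+\mu+\nu}$ for some $C_0$, uniformly over $u\in B$ and small $\xi$. Setting $\tau=\epsilon\omega^j$ and $\tau'=\epsilon\omega^{-j}$ gives
$$\frac{1}{(2t+1)\epsilon^t}\sum_{j=0}^{2t}\omega^{-jt}f(x_j)=\sum_{\mu-\nu\equiv t\ (\mathrm{mod}\ 2t+1)}\epsilon^{\mu+\nu-t}H_{\mu\nu}(\xi,u).\tag{2}$$

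In the sum on the right, either $\mu-\nu=t$ or $|\mu-\nu|\ge t+1$. Hence every term other than $(\mu,\nu)=(t,0)$ has $\mu+\nu\ge t+1$. Since $\xi=O(\epsilon)$, the expression (2) converges uniformly to
$$H_{t0}(0,u)=[\tau^t]f(\gamma_u(\tau)).$$

Adding $c\,f(x_0)$ shows that $F(u)$ is a uniform limit of complex combinations of the real vectors $f(x_0),\ldots,f(x_{2t})$, each continuous in $u$. Their real and imaginary parts are real combinations of the same vectors. We do this for each of the $k/2$ pairs of columns. All pairs share $x_0$, so the number of points is $(k/2)(2t)+1$. ∎

### 4.3 Cubic forms

In the previous construction, apart from $x_0$, a point serves only two outputs. To reach $kp/(k+r)$, almost every point must serve almost every output.

**Theorem 4.3.** *There are absolute constants $r_0$ and $C_1$ such that the following holds. Let $r\ge r_0$ and $k\le r^{5/4}/2$. For generic $\Theta$, some invertible linear map $G:\mathbb R^{pk}\to\mathbb R^{p\times k}$ has cost at most*
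$$\big(1+C_1r^{-1/4}\big)\frac{kp}{k+r}+24kr$$
*on the unit ball.*

*Proof.* **Parameters.** Let
$$\ell=\lceil r^{3/4}\rceil,\qquad h=\lceil r^{1/4}\rceil,\qquad n_0=\Big\lfloor\tbinom{\ell}{2}\big/h\Big\rfloor,\qquad\Delta=r-\ell+k-\lceil k/h\rceil .$$
For large $r$, we have $\ell\le r/2$, $n_0\ge r^{5/4}/4$, and $\Delta\ge(1-2r^{-1/4})(k+r)>0$. Set
$$s=\lceil p/(n_0\Delta)\rceil,\qquad n=\lceil p/(s\Delta)\rceil\le n_0 .$$

Split the coordinates into $I=[\ell]$ and $O=[r]\setminus I$. Choose disjoint families $\mathcal E_1,\ldots,\mathcal E_h$, each consisting of $n$ two-element subsets of $I$.

Assign to the outputs $j\in[k]$ distinct pairs $(\pi(j),o(j))\in[h]\times O$, so that $\pi$ takes each value at most $\lceil k/h\rceil$ times. This is possible because $k/h\le r/2\le|O|$. For $E=\{i,i'\}\in\mathcal E_{\pi(j)}$, let
$$y_{jE}=e_i+e_{i'}+e_{o(j)} .$$

Output $j$ has its own parameters. They are a vector $z_{jE}\in\mathbb R^O$ for each $E\in\mathcal E_{\pi(j)}$, and a scalar $\beta^j_{j'E}$ for each $j'$ with $\pi(j')\ne\pi(j)$ and each $E\in\mathcal E_{\pi(j')}$. Define the cubic operator
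$$Q_j=3\sum_Ey_{jE}^2\,z_{jE}+\sum_{j',E}\beta^j_{j'E}\,y_{j'E}^3 .$$

**Cost at one center.** Fix $\xi\in\Omega$. We claim that, on any compact set of parameters, the map with columns $(Q_jf)(\xi)$ has cost at most $k(n+23r)$.

Fix $\delta>0$ and let $v_{jE}=y_{jE}+\delta z_{jE}$. For small $\epsilon>0$, the matrix whose $j$th column is
$$\frac{6}{\epsilon^3}\Big(\frac1\delta\sum_Ef(\xi+\epsilon v_{jE})+\sum_{j',E}\beta^j_{j'E}\,f(\xi+\epsilon v_{j'E})\Big)$$
lies in $\Sigma_{kn}$, since all columns draw on the same $kn$ points.

From each column, subtract the terms of order at most two in its Taylor expansion about $\xi$. A quadratic form can be written as $\sum_{i=1}^re_iw_i$ with the vectors $w_i$ depending linearly on the form. So, by Lemma 4.1, this subtraction costs at most $1+2+4r$ per column. As $\epsilon\to0$, column $j$ converges uniformly to the value of $f$ at $\xi$ under the operator
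$$\frac1\delta\sum_Ev_{jE}^3+\sum_{j',E}\beta^j_{j'E}\,v_{j'E}^3=\frac1\delta\sum_Ey_{jE}^3+Q_j+O(\delta).$$

Every monomial of $\sum_Ey_{jE}^3$ is divisible by one of the $2\ell+1$ monomials $e_i^2$, $e_ie_{o(j)}$, and $e_{o(j)}^2$, where $i\in I$. This cubic is therefore a sum of $2\ell+1$ products of three vectors. Subtracting its multiple costs at most $8(2\ell+1)\le8r+8$ per column. Letting $\delta\to0$ leaves $(Q_jf)(\xi)$, at a total cost of at most $kn+k(12r+11)$. This proves the claim.

**Rank.** Keep only the monomials $e_ie_{i'}e_o$ with $i\ne i'$ in $I$ and $o\in O$. For $E=\{i,i'\}$, this projection acts as follows:
$$y_{jE}^2e_o\mapsto2e_ie_{i'}e_o,\qquad y_{j'E}^3\mapsto6e_ie_{i'}e_{o(j')} .$$
For fixed $j$, the monomials obtained from the terms of $Q_j$ are all distinct. This is because the families $\mathcal E_1,\ldots,\mathcal E_h$ are disjoint, $\pi(j')\ne\pi(j)$, and the pairs $(\pi(j'),o(j'))$ are distinct. Hence $Q_j$ ranges over a space of dimension at least $n\Delta$.

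Now use $s$ distinct centers, with separate parameters, and add the resulting maps. Column $j$ is obtained by applying to $f$ a space of real functionals of dimension at least $sn\Delta\ge p$. By Theorem 3.2, for generic $\Theta$, some $p$-dimensional subspace of the parameters of output $j$ maps isomorphically onto $\mathbb R^p$. Different columns have disjoint parameters, so restricting to these subspaces gives an invertible linear map $G$.

**Count.** Since $sn\le p/\Delta+s$ and $s\le p/(n_0\Delta)+1$, the cost of $G$ is at most
$$ks(n+23r)\le\frac{kp}{\Delta}+24krs\le\Big(1+\frac{24r}{n_0}\Big)\frac{kp}{\Delta}+24kr .$$
The bounds on $n_0$ and $\Delta$ complete the proof. ∎

## 5 Application to dataset distillation

### 5.1 Exact distillation from approximation

**Lemma 5.1.** *If a map $G:B\to\mathbb R^{p\times k}$ surrounds zero and has cost at most $m$, then $\Sigma_m=\mathbb R^{p\times k}$.*

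*Proof.* Let $\mu=\min_{\partial B}\|G\|>0$. Choose a continuous $G':B\to\Sigma_m$ with $\max_B\|G'-G\|<\mu/2$. Given $V$, choose $\eta>0$ with $\|\eta V\|<\mu/2$. By Section 2.3, $G'-\eta V$ has a zero. So $\eta V\in\Sigma_m$, and therefore $V\in\Sigma_m$. ∎

### 5.2 Distillation size of deep network features

**Theorem 5.2.** *For generic $\Theta$, every $V\in\mathbb R^{p\times k}$ is returned by a training set of size at most*
$$\min\big\{p,\ 2\lceil k/2\rceil\lceil p/r\rceil+1\big\}.$$

*Proof.* By Theorem 3.2, the features of $p$ fixed distinct points form a basis, which gives the bound $p$. For the other bound, we may append a zero column to $V$ and assume that $k$ is even. Let $B$ be the ball of Theorem 3.4. The map $G$ of Theorem 4.2 is a product of $k/2$ maps that surround zero, so it surrounds zero. Its cost is at most $k\lceil p/r\rceil+1$. Apply Lemmas 5.1 and 2.1. ∎

**Theorem 5.3.** *There is an absolute constant $C$ such that, if $p\ge r^2$, then for generic $\Theta$ every $V\in\mathbb R^{p\times k}$ is returned by a training set of size at most*
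$$\Big(1+\frac{C}{r^{1/4}}+\frac{Cr}{\sqrt p}\Big)\frac{kp}{k+r}.$$

*Proof.* Write $M=kp/(k+r)$, so that $p=(1+r/k)M$. If $r<r_0$, or $k>r^{5/4}/2$, or $k>\sqrt p$, then the bound $p$ of Theorem 5.2 suffices for a large enough $C$.

Otherwise, apply Lemma 5.1 to the map of Theorem 4.3. The additive term in its cost satisfies
$$\frac{24kr}{M}=\frac{24r(k+r)}{p}\le\frac{48r}{\sqrt p},$$
because $k$ and $r$ are both at most $\sqrt p$. ∎

The matching lower bound is a dimension count.

**Theorem 5.4.** *Let $\Theta$ be arbitrary. If $m(k+r)<kp$, then the models returned by training sets of size $m$ form a null set in $\mathbb R^{p\times k}$. In particular, $m^*\ge kp/(k+r)$ for generic $\Theta$.*

*Proof.* By Lemma 2.1, these models have the form $\sum_{i=1}^m\psi(Wz_i+b)a_i^T$ with $z_i\in g(\mathcal X)$. They lie in countably many analytic images of manifolds of dimension at most $m(r+k)<kp$, and each such image is null. For generic $\Theta$, every model is returned by some training set, by Theorem 5.2. ∎

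The lower bound also applies to typical data. If the features of the original inputs span $\mathbb R^p$, then the map from labels to models is linear and surjective. So almost every label matrix needs at least $kp/(k+r)$ synthetic points.

As an example, take $r=d=3072$, $k=10$, and $p=10^5$. Theorems 5.2 and 5.4 give $325\le m^*\le331$. The doubling argument of Proposition 3.3 gives $660$, and choosing a basis of the feature space gives $10^5$.

An error term depending on $r$ is needed in Theorem 5.3. Let $d=r=1$, let $g$ be the identity, and let $\psi=\exp$, with weights $w_1<\cdots<w_p$. Suppose the first column of $V$ alternates in sign. Then the corresponding sum $\sum_ia_ie^{wx_i}$ has at least $p-1$ real zeros in $w$, so it has at least $p$ terms. Hence $m^*=p$, which exceeds $kp/(k+1)$.

### 5.3 Leaky ReLU features

The encoder above may contain piecewise linear activations, but the last layer may not. For networks that are piecewise linear throughout, a first order argument applies. The outputs share their base points, so the factor of two becomes $1+1/k$.

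**Theorem 5.5.** *Let $\phi:\mathbb R^d\to\mathbb R^p$ be a fully connected network of any depth, with biases and with all widths at least $p$. Suppose every layer has activation $\max\{x,\alpha x\}$, where $0<\alpha<1$. For almost all weights,*
$$\frac{kp}{k+d}\le m^*\le(k+1)\Big\lceil\frac{p}{d+1}\Big\rceil .$$

*Proof.* Let $s=\lceil p/(d+1)\rceil$. We may assume that all minors of the first layer matrix $\widetilde W=[W_1\ b_1]$ are nonzero. Choose a line that crosses the first layer hyperplanes at distinct points. Let $J_1,\ldots,J_{s-1}$ be the first $s-1$ consecutive groups of $d+1$ crossings. For $i\in[s]$, pick $x_i$ on the line, off the hyperplanes, after exactly the first $i-1$ groups.

For almost all later weights, no preactivation vanishes at any $x_i$. Near $x_i$, layer $l$ then computes an affine map $B_i^l(x,1)$. We show by induction on $l$ that $B^l=[B^l_1|\cdots|B^l_s]$ has rank at least $p$.

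For the first layer, $B_i^1=D_i\widetilde W$, where $D_i$ is diagonal with entries in $\{1,\alpha\}$. The columns of $(D_{i+1}-D_i)\widetilde W$ span the coordinate subspace $\mathbb R^{J_i}$. On the rows outside $J_1\cup\cdots\cup J_{s-1}$, the matrix $D_1\widetilde W$ has full rank. So $B^1$ has rank at least $p$.

For a later layer, $B_i^l=D_i'(W_lB_i^{l-1}+b_le_{d+1}^T)$, for one of finitely many choices of invertible diagonal matrices $D_i'$. Fix such a choice. If $b_l=0$ and $W_l$ sends $p$ independent columns of $B^{l-1}$ to $e_1,\ldots,e_p$, then the resulting matrix has rank at least $p$. So one of its minors of order $p$ is a nonzero polynomial in $(W_l,b_l)$. Almost every $(W_l,b_l)$ avoids the zero sets of these finitely many polynomials, which completes the induction.

It follows that column $j$ of any $V$ can be written as
$$\sum_{i=1}^s\big(c_{ij}\phi(x_i)+D\phi(x_i)u_{ij}\big).$$
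For small $\epsilon>0$, we have $\epsilon D\phi(x_i)u_{ij}=\phi(x_i+\epsilon u_{ij})-\phi(x_i)$. So the $(k+1)s$ points $x_i$ and $x_i+\epsilon u_{ij}$ suffice. The lower bound follows as in Theorem 5.4, since a locally Lipschitz image of $\mathbb R^{m(d+k)}$ is null when $m(d+k)<kp$. ∎

## 6 Conclusion

A synthetic example carries $r+k$ useful numbers, and a model has $kp$. We have shown that their ratio essentially gives the distillation size for deep features with a generic smooth last layer. The upper bounds hold for every model and reproduce it exactly.

Some cases remain open. When $p=O(r^2)$, our bounds differ by a factor of about $1+1/k$ for odd $k$, and by up to about two, apart from rounding, when $k$ is comparable to $r$. We do not treat a last layer that uses the plain ReLU or shares its weights. Finally, our constructions use closely spaced inputs and real numbers of unlimited precision, so the distillation size at bounded precision may be larger.
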